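# Bits Buy Dimensions: The Limits of Distilling Competition into a Router

Claude

*Autonomous unpublished manuscript*

## Abstract

Competition sends a token to the experts that respond to it most strongly. Finding those experts means running all of them, so CompeteSMoE (Pham et al., 2024) trains a small router to guess the winners. We determine what such a router can achieve. Consider isotropic tokens in $\mathbb R^d$, arbitrary experts, and a random basis of the token space. With high probability, every router with $B$ bits, whatever its architecture and training, is matched within $\varepsilon$ by one that sees only $O(\varepsilon^{-2}(1+B/d))$ linear projections of the token. The bound extends to anisotropic and clustered tokens. For Lipschitz experts with a margin, its rate of $d$ bits per projection is tight up to a logarithm. When the experts' responses are spread over all directions, linear logits are asymptotically optimal among all routers with $o(d^2)$ bits. For many independently oriented linear experts, predicting the winners takes a number of bits proportional to the size of the whole layer. The main tool is a new concentration inequality on the orthogonal group that needs no smoothness and reaches probabilities $e^{-\Theta(d^2)}$.

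## 1. Introduction

A sparse mixture of experts (SMoE) enlarges a network at little cost per token, because a router activates only $K$ of its $N$ experts (Shazeer et al., 2017). The router chooses without seeing what the experts would compute. Pham et al. (2024) proposed *competition*, which selects the experts whose outputs have the largest norms, as a remedy for representation collapse. Since competition runs every expert, their algorithm uses it on a small share of the training steps and teaches a linear router to imitate it.

The method rests on a premise that their analysis does not examine: that a router far smaller than the experts can tell which experts will win. Their theorems concern exact competition, and they carry over to the deployed layer only as far as this premise holds. Testing particular routers cannot settle the matter. A router built from sparse layers, fast transforms or hash tables can read all $d$ directions of a token nonlinearly with about $d$ parameters. One might hope that some such design succeeds where the linear router fails.

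We show that, in a generic basis, no design does better than spending its bits on a down-projection. The proof studies the set of bases in which a given router performs well. If this set has measure at least $e^{-ckd}$, then fixing at most $k$ directions makes it pseudorandom. Averaging the router over the pseudorandom set preserves its performance and removes almost all of its dependence on the other directions.

We make three contributions. First, we reduce arbitrary routers to projection routers, with no assumption on the experts (Theorems 4.1 and 4.2). This characterizes the cost of distillation: competition has a small router exactly when its outcome has collapsed onto a few directions (Theorem 4.3). Second, for a class of experts that includes smooth two-layer networks, we give an asymptotically optimal small router in closed form (Theorem 4.4). Finally, we show that the costs of independently oriented experts add up (Theorem 4.6).

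## 2. Background

Notation is collected in Appendix A. Let $X\in\mathbb R^d$ be a random token and let $g_1,\dots,g_N$ be Borel vector-valued experts. Competition selects the set

$$S(x)=\{\text{indices of the }K\text{ largest of }\|g_1(x)\|,\dots,\|g_N(x)\|\},$$

where $1\le K<N$ and ties are broken by index. It weights these experts by a softmax of their norms, which gives a probability vector $\pi(x)$. CompeteSMoE fits its router to $\pi$ in mean squared error.

We call $q_1,\dots,q_N$ *scores* if they are obtained from the norms $\|g_i\|$ by a common strictly increasing function. Let $\operatorname{gap}(x)$ be the difference between the $K$-th and $(K+1)$-th largest scores. Two of our results use the margin condition

$$\mathbb P(\operatorname{gap}(X)\le t)\le Mt\qquad\text{for all }t>0.\tag{1}$$

## 3. Routers with a Bit Budget

### 3.1 Routers and Payoffs

Fix a compact convex subset $\mathcal C$ of the unit ball of a Euclidean space. A *router* is a Borel map $h:\mathbb R^d\to\mathcal C$. A *payoff* is a Borel map $u$ into the same space with $\mathbb E\|u(X)-\mathbb Eu(X)\|^2\le1$. The value of the router is $\mathbb E\langle u(X),h(X)\rangle$.

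**Recall.** Take $\mathcal C=\operatorname{conv}\{\mathbf 1_S/\sqrt K:|S|=K\}$ and $u(x)=\mathbf 1_{S(x)}/\sqrt K$. The value is the expected fraction of the winners that the router selects. We call it the *recall*.

**Router loss.** Represent a predicted probability vector $\hat\pi$ by $(\hat\pi,\|\hat\pi\|^2)/\sqrt2$, let $\mathcal C$ be the convex hull of these points, and take $u=(\pi,-1/2)$. The value is a constant minus $\mathbb E\|\hat\pi-\pi\|^2/\sqrt8$. The loss of CompeteSMoE is therefore covered as well.

**Budget.** A *$B$-bit architecture* is any set $\mathcal H$ of at most $2^B$ routers. A network with $P$ parameters in 16-bit precision has $B=16P$. We always bound the best member of $\mathcal H$, so the training algorithm and the amount of data play no role.

### 3.2 The Choice of Basis

Any single layer has a perfect zero-bit router, obtained by hard-wiring its competition. To exclude this, we let the architecture know everything about the layer except the basis in which tokens are written.

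A change of basis $O\in\mathrm O(d)$ replaces $X$ by $OX$ and $g_i$ by $g_i(O^\top\cdot)$. It changes neither the responses nor the winners. In a pre-norm Transformer it is a reparametrization of the network (Ashkboos et al., 2024). The value of $h$ in the basis $O$ is

$$\mathcal V(h,O)=\mathbb E_X\langle u(X),h(OX)\rangle .$$

We draw $O$ from the Haar measure.

Suppose a layer is trained from a rotation-invariant initialization by a rotation-equivariant procedure, such as plain SGD on dense weights. It then has the same law as an independent Haar rotation of itself. For an architecture fixed in advance, bounds that hold for most $O$ thus hold for the trained layer as it stands, with the same probability over training.

### 3.3 Projection Routers

Let $P_V$ be the orthogonal projection onto a subspace $V$. Our benchmark is

$$\mathrm{OPT}_k=\sup_{\dim V\le k}\ \sup_{\phi}\ \mathbb E\big\langle u(X),\phi(P_VX,\|X\|)\big\rangle,\tag{2}$$

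where $\phi$ ranges over Borel maps into $\mathcal C$. This is the best value of a $k$-dimensional down-projection followed by an unrestricted head. It does not depend on the basis.

## 4. Guarantees and Limits of Router Distillation

**Problem setting.** Throughout, $d\ge8$, and $c,C$ denote positive absolute constants. Tokens are *isotropic* if $X$ is uniform on the sphere of radius $\sqrt d$. The norm in (2) is then redundant.

**Theorem 4.1 (Dimension Reduction).** *Let the tokens be isotropic. For every payoff, every router $h$, every integer $0\le k\le d-2$ and every $\varepsilon>0$,*

$$\mathbb P_O\big(\mathcal V(h,O)>\mathrm{OPT}_k+\varepsilon\big)\le\exp\big(-\varepsilon^2(k+1)d/8\big).$$

Appendix B.1 contains the proof. By a union bound, every $B$-bit architecture satisfies

$$\max_{h\in\mathcal H}\mathcal V(h,O)\le \mathrm{OPT}_k+\sqrt{\frac{8(B+d)}{(k+1)d}}\tag{3}$$

with probability at least $1-e^{-d}$. The error term does not involve $N$, $K$, or the size or smoothness of the experts.

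The same bound limits the competition schedule. Suppose the experts are frozen, and a procedure learns about them only from the winner sets of $T$ adaptively chosen tokens. Given its random seed, it has at most $N^{KT}$ possible outputs. Hence (3) holds with $B=TK\log_2N$, even for a router of unlimited size.

**General tokens.** Let $\kappa\ge1$. We call the tokens *$(r,\kappa)$-regular* if there are an $r$-dimensional subspace $V_0$, a latent random vector $\zeta$ that determines $P_{V_0}X$, and $\tau>0$ such that, conditionally on $\zeta$,

$$P_{V_0^\perp}X=X_0+\tau Z.$$

Here $Z$ is standard Gaussian on $V_0^\perp$ and independent of $X_0$, and $X_0$ has a density $e^{-U}$ with $U(x)-\|x\|^2/(2\kappa\tau^2)$ convex. Define $\mathrm{OPT}_k^\zeta$ as in (2), with $\phi$ also allowed to depend on $\zeta$.

**Theorem 4.2 (Anisotropic Tokens).** *Let the tokens be $(r,\kappa)$-regular, and let $r,k\le d/4$ and $0<\varepsilon\le1$. For every payoff and every router $h$,*

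$$\mathbb P_O\big(\mathcal V(h,O)>\mathrm{OPT}_k^\zeta+\varepsilon\big)\le2\exp\Big(-\frac{c\,\varepsilon^2(k+1)d}{\kappa^{3/2}\sqrt{\log(2/\varepsilon)}}\Big).$$

Appendix B.2 contains the proof. If $\zeta=P_{V_0}X$, then $\mathrm{OPT}^\zeta_k\le\mathrm{OPT}_{k+r}$, so the benchmark is again a plain projection router. Two examples have this form. In both, $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$.

- For a Gaussian with covariance $\Sigma$, let $V_0$ be spanned by the top $r$ eigenvectors and take $\kappa=2\lambda_{r+1}/\lambda_d$.
- For a mixture of Gaussians $N(\mu_j,\Sigma)$, let $V_0$ be spanned by the vectors $\Sigma^{-1}\mu_j$ and take $\kappa=2\lambda_1/\lambda_d$.

**The cost of distillation.** For the recall payoff, let $D(\varepsilon)$ be the least $k$ with $\mathrm{OPT}_k\ge1-\varepsilon$. It counts the directions on which the outcome of competition depends. Let $B(\varepsilon)$ be the least budget of an architecture that attains recall $1-\varepsilon$ in at least half of all bases.

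**Theorem 4.3 (Cost of Distillation).** *Let the tokens be isotropic, and let the scores be $L$-Lipschitz and satisfy (1). For $0<\varepsilon<1/2$,*

$$\frac{\varepsilon^2}{8}\,d\,D(2\varepsilon)-1\ \le\ B(\varepsilon)\ \le\ d\,D(\varepsilon/3)\,\log_2\!\big(1+CML\sqrt d\,\varepsilon^{-3/2}\big).$$

*The lower bound holds for arbitrary experts.*

Appendix B.3 contains the proof. In particular, if a router with $o(d^2)$ bits imitates competition accurately, then competition itself uses only $o(d)$ directions of the token. This is a collapse in dimension, and it can occur even when the expert loads are balanced.

**Competition without collapse.** We call a $C^1$ score $q_i$ *$\Lambda$-flat* if

$$\|\nabla q_i\|\le\Lambda\ \text{ on the sphere},\qquad \operatorname{Cov}(\nabla q_i(X))\preceq(\Lambda^2/d)\,I .$$

The first condition bounds the trace of the covariance by $\Lambda^2$. The second says that no direction carries more than its share of this bound. Define the linear logits and the residuals by

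$$\ell_i(x)=\mathbb Eq_i(X)+\langle\mathbb E\nabla q_i(X),x\rangle,\qquad \xi_i=q_i-\ell_i .$$

The *linear router* selects the $K$ largest logits $\ell_i(x)$. The *calibrated linear router* selects the $K$ largest numbers $p_i(\ell(x))$, where $p_i(a)$ is the probability that $i$ is among the top $K$ coordinates of $a+\xi(X)$. In the basis $O$, both use the logits $\ell(O^\top\cdot)$.

**Theorem 4.4 (Optimality of Linear Routers).** *Let the tokens be isotropic and the scores $\Lambda$-flat. Let $\mathcal H$ be a $B$-bit architecture with $\beta:=(B+Nd)/d^2\le1/32$. With probability at least $1-2e^{-d}$ over $O$, every $h\in\mathcal H$ satisfies the following.*

*(a) The mean score of the experts it selects exceeds that of the linear router by at most $C\Lambda\sqrt{N/K}\,\beta^{1/4}$.*

*(b) Under (1), its recall exceeds that of the calibrated linear router by at most $C(1+NM^2\Lambda^2)^{1/3}\beta^{1/5}$.*

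Flatness follows from norm bounds on the weights, whether or not they are trained.

**Proposition 4.5 (Two-Layer Experts).** *Let the tokens be isotropic. Let $g(x)=W_2\sigma(W_1x+b)$ have any width, with $\sigma\in C^2$, and put $\bar g=\mathbb Eg(X)$. Suppose that*

$$\|W_1\|_{\rm op},\ \|W_2\|_{\rm op},\ \|\sigma'\|_\infty,\ \|\sigma''\|_\infty,\ \|\bar g\|/\sqrt d,\ \|W_2^\top\bar g\|_\infty$$

*are all at most $\Gamma$, where $\Gamma\ge1$. Then $q=\|g\|^2/(2\sqrt d)$ is $4\Gamma^7$-flat.*

Both results are proved in Appendix B.4. For fixed $N$, $M$ and $\Lambda$, nothing improves on linear logits until the budget reaches order $d^2$, the size of an expert of width $d$. This supports the linear router of CompeteSMoE, but it also caps what that router can inherit. For example, bias-free tanh experts have even scores, so $\ell$ is constant. No router with $o(d^2)$ bits is then asymptotically better than sending every token to the same $K$ experts.

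**Many experts.** One rotation has only about $d^2/2$ degrees of freedom, so it cannot force a budget that grows with $N$. We now orient the experts independently. Expert $i$ becomes $g_i(O_i^\top\cdot)$, where $O_1,\dots,O_N$ are independent Haar matrices.

**Theorem 4.6 (Costs Add Across Experts).** *Let the tokens be isotropic.*

*(a) Let the scores be $\Lambda$-flat, and let $e_i$ be the mean squared error of the best affine fit to $q_i$. For any set $\mathcal H$ of at most $2^B$ square-integrable score predictors $\hat q:\mathbb R^d\to\mathbb R^N$,*

$$\mathbb E\min_{\hat q\in\mathcal H}\frac1N\sum_{i=1}^N\mathbb E_X\big(\hat q_i(X)-q_i(O_i^\top X)\big)^2\ \ge\ \frac1N\sum_{i=1}^Ne_i-120\Lambda^2\sqrt{\frac{B+N}{Nd^2}} .$$

*(b) Let $g_i(x)=(x_1,\dots,x_m)$ with $1\le m\le d/2$, so that the rotated experts project onto independent random subspaces. For every $B$-bit architecture and every $2\le a\le N/K$,*

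$$\mathbb E\max_{h\in\mathcal H}\operatorname{recall}(h)\le e^{-aK/8}+\frac{aK}N+6\sqrt a\,\Big(\frac{B+N}{Nmd}\Big)^{1/4}.$$

Appendix B.5 contains the proof. Take $a=16$ and $N\ge160K$ in part (b). An expected recall of $1/2$ then requires $B+N\ge cNmd$, and $Nmd$ is the number of weights in all the experts together.

## 5. Related Work

### 5.1 Sparse Mixture of Experts

Estimation rates are known for top-$K$ gating (H. Nguyen et al., 2024; Ghosh et al., 2026) and have been studied for competition (Pham et al., 2024; N. V. Nguyen et al., 2025). These works do not bound the error of a router that imitates competition, and we use none of their theorems.

Down-projections are already used in routing (Chi et al., 2022; Yang et al., 2026), and Lv et al. (2025) use them to compute activation norms cheaply. The closest routing theory is by Wong et al. (2026). They show that, for fixed $K$, a linear router of rank $O(\log N)$ can realize each expert subset on some input, and they give a lower bound on the rank. We ask instead how well a prescribed policy can be matched, and we compare with all architectures. Empirically, Kariyama and Koyama (2026) find that both linear and MLP routers predict the winners of a loss-based competition poorly.

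### 5.2 Random Rotations and Low-Dimensional Structure

The use of rotation invariance for learning lower bounds is well established (Ng, 2004; Warmuth et al., 2021). Functions of a few projections are studied as linear juntas by De et al. (2019). A plateau at linear accuracy between sizes $d$ and $d^2$ is known for random features and kernels (Ghorbani et al., 2021). Theorem 4.4 gives such a plateau for arbitrary architectures.

The closest mathematical result is by Ellis et al. (2024, Theorem 2.1). For a symmetric set in $\mathrm{SO}(d)$ of measure $\alpha\ge e^{-cd}$, they bound the nontrivial spectrum of its averaging operator by $\sqrt{C\log(1/\alpha)/d}$. This essentially contains the case $k=0$ of Theorem 4.1, which handles only routers with $O(d)$ bits. For the action on the sphere, we cover measures down to $e^{-cd^2}$, where the spectral bound fails and low-dimensional structure takes its place.

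Several ingredients of our proofs have precedents. Restricting a set until it is pseudorandom is a standard device in communication complexity (Göös et al., 2016) and global hypercontractivity (Keevash et al., 2024). That gradient contraction gives a spectral bound is familiar from Markov chain curvature (Ollivier, 2009). Inequality (9) is a form of the spherical inequality of Carlen et al. (2004). To our knowledge, the regularity lemma for $\mathrm O(d)$ (Lemma B.1) and the resulting Theorems 4.1 and 4.2 are new.

## 6. Conclusion

In a generic basis, a router pays about $d$ bits for each direction of the token that it uses. Competition can therefore be distilled cheaply only when it depends on few directions. When the scores are flat, linear logits already capture what a small router can.

Our bounds concern memory, not running time. Training that favors a basis, such as Adam or co-training with a sparse router, may produce one of the exceptional orientations. Imitating competition may also help as a regularizer even when the imitation is poor. We do not claim that the exponents in Theorems 4.4 and 4.6 are optimal. It remains open whether the latent variable can be removed from Theorem 4.2 for general mixtures with bounded covariance.

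## Impact Statement

This work is mathematical and uses no data or trained models.

---

# Supplementary Material

Appendix A lists notation and standard facts. Appendix B proves the results of Section 4.

## A. Summary of Notation

| Symbol | Meaning |
|---|---|
| $\mathrm O(V^\perp)$ | Orthogonal maps that fix $V$ pointwise |
| $\operatorname{Var}$ | For a vector, the sum of the variances of its coordinates |
| $\nabla^\circ f(x)$ | Component of $\nabla f(x)$ orthogonal to $x$ |
| $(\nu*h)(x)$ | $\mathbb E_{Q\sim\nu}h(Qx)$ |
| $\lVert f\rVert_2,\ \langle f,h\rangle_2$ | Norm and inner product in $L^2$ of the token law |
| $J_k(f)$ | $\sup_{\dim V\le k}\lVert\mathbb E[f(X)\mid P_VX]\rVert_2$ |

For vector-valued functions, squared gradient norms are summed over coordinates.

A law is in $\mathrm{SLC}(\kappa)$ if it has a density $e^{-U}$ with $U-\|\cdot\|^2/(2\kappa)$ convex. We use the following standard facts (Brascamp and Lieb, 1976; Ledoux, 2001).

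- The class $\mathrm{SLC}(\kappa)$ is closed under marginals and under reweighting by log-concave functions. Convolution with $N(0,tI)$ maps it into $\mathrm{SLC}(\kappa+t)$.
- Its members satisfy $\operatorname{Var}f\le\kappa\,\mathbb E\|\nabla f\|^2$. For 1-Lipschitz $f$ they satisfy $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-t^2/(2\kappa)}$.
- Isotropic tokens satisfy $\operatorname{Var}f\le2\,\mathbb E\|\nabla f\|^2$.

## B. Proofs for Section 4

### B.1 Proof of Theorem 4.1

Let $n\ge2$. Call a probability measure $\nu$ on $\mathrm O(n)$ *$\eta$-spread* if, for $Q\sim\nu$ and every orthonormal pair $x,v$,

$$\mathbb E\big\|\mathbb E[Qv\mid Qx]\big\|^2\le\eta .$$

The proof uses two lemmas, which are established after the main argument.

**Lemma B.1 (Regularity).** *Let $0\le k\le d-2$ and $\eta>0$. Let $A\subset\mathrm O(d)$ be a Borel set of Haar measure greater than $\exp(-\eta(k+1)d/8)$. Then there are a subspace $V$ with $\dim V\le k$, a matrix $O_0\in\mathrm O(d)$, and an $\eta$-spread measure $\nu$ on $\mathrm O(V^\perp)$ such that $O_0Q\in A$ for $\nu$-almost every $Q$.*

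**Lemma B.2 (Contraction).** *Let $\nu$ be $\eta$-spread on $\mathrm O(n)$. For smooth $h$ and $x\ne0$,*

$$\|\nabla^\circ(\nu*h)(x)\|^2\le\eta\,\mathbb E_{Q\sim\nu}\|\nabla^\circ h(Qx)\|^2.\tag{4}$$

*Under the uniform law on any sphere centered at the origin, $\operatorname{Var}(\nu*h)\le\eta\operatorname{Var}(h)$ for all $h\in L^2$.*

#### B.1.1 Main Proof

Let $A=\{O:\mathcal V(h,O)>\mathrm{OPT}_k+\varepsilon\}$, and suppose its measure exceeds the claimed bound. Apply Lemma B.1 with $\eta=\varepsilon^2$ and set

$$\Psi(x)=\mathbb E_{Q\sim\nu}h(O_0Qx),\qquad\bar\Psi=\mathbb E[\Psi(X)\mid P_VX].$$

Since $O_0Q\in A$ almost surely, we have $\mathbb E\langle u(X),\Psi(X)\rangle>\mathrm{OPT}_k+\varepsilon$.

Given $P_VX=y$, the vector $P_{V^\perp}X$ is uniform on a sphere of $V^\perp$. Lemma B.2, applied to $z\mapsto h(O_0(y+z))$ and averaged over $y$, gives

$$\mathbb E\|\Psi(X)-\bar\Psi\|^2\le\varepsilon^2\,\mathbb E\|h(O_0X)\|^2\le\varepsilon^2 .$$

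By convexity $\bar\Psi$ takes values in $\mathcal C$, so its value is at most $\mathrm{OPT}_k$. The difference $\Psi(X)-\bar\Psi$ has mean zero. Hence, by Cauchy–Schwarz,

$$\mathbb E\langle u,\Psi\rangle=\mathbb E\langle u,\bar\Psi\rangle+\mathbb E\langle u-\mathbb Eu,\Psi-\bar\Psi\rangle\le\mathrm{OPT}_k+\varepsilon,$$

which is a contradiction. ∎

We also record a scalar version. For $f,h\in L^2$ with $\|h\|_2\le1$,

$$\mathbb P_O\big(\mathbb E_X[f(X)h(OX)]>J_k(f)+\varepsilon\|f\|_2\big)\le\exp\big(-\varepsilon^2(k+1)d/8\big).\tag{5}$$

The proof is the same. We have $\|\bar\Psi\|_2\le1$, so $\langle f,\bar\Psi\rangle_2\le J_k(f)$, and $\langle f,\Psi-\bar\Psi\rangle_2\le\varepsilon\|f\|_2$.

#### B.1.2 Proof of Lemma B.1

**Step 1: One density increment.** Let $A'\subset\mathrm O(n)$ have measure $\alpha>0$, and let $\nu$ be the Haar measure conditioned on $A'$. Suppose that a pair $x,v$ witnesses that $\nu$ is not $\eta$-spread. Let $G$ be the subgroup fixing $x$ and $v$, and put

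$$\alpha^*=\sup_{R\in\mathrm O(n)}\operatorname{Haar}_G\{Q\in G:RQ\in A'\}.$$

We claim that $\alpha^*>\alpha e^{\eta(n-1)/2}$.

Let $b(y)=\mathbb E_{R\sim\nu}[Rv\mid Rx=y]$. Choose a Borel version with $b(y)\perp y$ and $\|b(y)\|\le1$ everywhere, and define

$$F(R)=\exp\Big((n-1)\big(\langle b(Rx),Rv\rangle-\tfrac12\|b(Rx)\|^2\big)\Big).$$

Under the Haar measure, given $Rx$, the vector $Rv$ is uniform on the unit sphere of the $(n-1)$-dimensional space $(Rx)^\perp$. Such a vector $z$ satisfies $\mathbb Ee^{\langle w,z\rangle}\le e^{\|w\|^2/(2(n-1))}$, because the even moments of $\langle w,z\rangle$ are at most those of the Gaussian with the same variance. Thus $\int F\,dR\le1$.

Under $\nu$, Jensen's inequality gives

$$\mathbb E_\nu F\ge\exp\Big(\tfrac{n-1}2\,\mathbb E_\nu\|b(Rx)\|^2\Big)>e^{\eta(n-1)/2}.$$

Finally, $F(RQ)=F(R)$ for $Q\in G$. Right invariance of the Haar measure yields

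$$\alpha\,\mathbb E_\nu F=\int\!\!\int_G\mathbf 1_{A'}(RQ)\,F(R)\,dQ\,dR\le\alpha^*,$$

which proves the claim.

**Step 2: Iteration.** Start with $V=\{0\}$ and $O_0=I$. At stage $i=0,1,\dots$ we have $\dim V=2i$, and we consider $A'=\{Q\in\mathrm O(V^\perp):O_0Q\in A\}$. If the Haar measure conditioned on $A'$ is $\eta$-spread, we stop. Otherwise Step 1 supplies $x$, $v$ and $R$. We add $x,v$ to $V$ and replace $O_0$ by $O_0R$. This multiplies the measure of $A'$ by at least $e^{\eta(d-2i-1)/2}$.

Let $j=\lfloor k/2\rfloor+1$, so that $(k+1)/2\le j\le d/2$. If none of the stages $0,\dots,j-1$ stops, the total factor is at least

$$e^{\eta j(d-j)/2}\ge e^{\eta(k+1)d/8}.$$

The measure of $A'$ would then exceed one. So the process stops with $\dim V\le2(j-1)\le k$. ∎

#### B.1.3 Proof of Lemma B.2

It suffices to treat scalar $h$. For a unit vector $v\perp x$,

$$\partial_v(\nu*h)(x)=\mathbb E\langle\nabla^\circ h(Qx),Qv\rangle=\mathbb E\big\langle\nabla^\circ h(Qx),\mathbb E[Qv\mid Qx]\big\rangle .$$

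Cauchy–Schwarz and the supremum over $v$ give (4).

The operator $h\mapsto\nu*h$ is an average of rotations, so it preserves the spherical harmonics of each degree $l$. On the unit sphere these satisfy $\int\|\nabla^\circ h\|^2=l(l+n-2)\int h^2$. Integrating (4) shows that the operator has norm at most $\sqrt\eta$ in every degree $l\ge1$. It fixes constants, and different degrees are orthogonal. The variance bound follows, and scaling extends it to any radius. ∎

### B.2 Proof of Theorem 4.2

Spherical harmonics are not adapted to general tokens. The next lemma replaces them by the heat flow.

**Lemma B.3.** *Let $n\ge16$, and let $\nu$ be $\eta$-spread on $\mathrm O(n)$ with $\eta\ge n^{-2}$. Let $Y=Y_0+Z$, where $Y_0\in\mathrm{SLC}(\kappa)$, $\kappa\ge1$, and $Z$ is an independent standard Gaussian. Let $h$ be Borel with $\|h\|\le1$ pointwise, and put $f=\nu*h$. For all $0<\varepsilon\le1$,*

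$$\mathbb E\operatorname{Var}\big(f(Y)\,\big|\,\|Y\|\big)\le\varepsilon^2/2+C\kappa^{3/2}\sqrt{\log(2/\varepsilon)}\;\eta .$$

#### B.2.1 Main Proof

Put $\eta=c_1\varepsilon^2/(\kappa^{3/2}\sqrt{\log(2/\varepsilon)})$. Choose $c_1$ so small that $\eta\le1$ and the bound in Lemma B.3 is at most $\varepsilon^2$. If $\eta d^2<1024$, the theorem is trivial for small enough $c$. We may therefore assume $\eta d^2\ge1024$, and in particular $d\ge32$.

Let $A$ be the event in the theorem. It suffices to show that its measure is at most $\exp(-\eta(k+1)(d-r)/8)$. Suppose it is larger. By Fubini's theorem, so is its relative measure in some left coset of $\mathrm O(V_0^\perp)$. Lemma B.1, applied in $V_0^\perp$, gives a subspace $V\subset V_0^\perp$ with $\dim V\le k$, a matrix $O_0$, and an $\eta$-spread measure $\nu$ with $O_0Q\in A$ almost surely. This measure acts on $V_1=(V_0\oplus V)^\perp$. The dimension $n$ of $V_1$ is at least $d/2$, so $n\ge16$ and $\eta\ge n^{-2}$.

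Condition on $\zeta$ and on $P_VX=P_VX_0+\tau P_VZ$. The second conditioning multiplies the density of $X_0$ by a log-concave likelihood. Hence $P_{V_1}X_0/\tau$ is conditionally in $\mathrm{SLC}(\kappa)$, while $P_{V_1}Z$ remains an independent standard Gaussian. Under this conditioning, $\|X\|$ and $\|P_{V_1}X\|$ determine each other.

Define $\Psi$ as in Appendix B.1.1, and let $\bar\Psi=\mathbb E[\Psi(X)\mid\zeta,P_VX,\|X\|]$. Lemma B.3, applied conditionally to $Y=P_{V_1}X/\tau$, gives $\mathbb E\|\Psi(X)-\bar\Psi\|^2\le\varepsilon^2$. As before, the value of $\Psi$ is at most $\mathrm{OPT}_k^\zeta+\varepsilon$. This contradicts $O_0Q\in A$. ∎

#### B.2.2 Proof of Lemma B.3

**Step 1: Scale-invariant routers.** Suppose $h(\lambda y)=h(y)$ for all $\lambda>0$, so that the same holds for $f$. We show that

$$\operatorname{Var}f(Y)\le C\kappa\eta.\tag{6}$$

Let $(Y_t)$ be Brownian motion started at $Y_0$, with $Y_1=Y$. Write $f_s(y)=\mathbb Ef(y+\sqrt sZ)$ and define $h_s$ likewise. Rotation invariance of $Z$ gives $f_s=\nu*h_s$. By Itô's isometry,

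$$\omega(t):=\mathbb E\operatorname{Var}\big(f(Y_1)\mid Y_{1-t}\big)=\int_0^t\mathbb E\|\nabla f_s(Y_{1-s})\|^2\,ds .$$

We split the gradient into its tangential and radial parts.

For each fixed $Q$, the process $(QY_t)$ is a Brownian motion, so $\int_0^1\mathbb E\|\nabla h_s(QY_{1-s})\|^2ds\le1$. By (4), the tangential part contributes at most $\eta$ to $\omega(t)$.

For the radial part, scale invariance gives $f_s(\lambda y)=\mathbb Ef(y+\sqrt sZ/\lambda)$. Differentiating the Gaussian density at $\lambda=1$ yields

$$(y\cdot\nabla)f_s(y)=\mathbb E\big[f(y+\sqrt sZ)\,(n-\|Z\|^2)\big].$$

By Cauchy–Schwarz, the squared radial derivative at $y$ is at most $(2n/\|y\|^2)\operatorname{Var}f(y+\sqrt sZ)$.

Let $s\le1/2$. The event $\|Y_{1-s}\|^2\ge n/4$ contributes at most $8\omega(s)$ to the expectation of this bound. Since $\|Y_{1-s}\|^2$ stochastically dominates $\chi_n^2/2$, the complementary event contributes at most

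$$\mathbb E\Big[\frac{4n}{\chi_n^2};\ \chi_n^2<\frac n2\Big]=\frac{4n}{n-2}\,\mathbb P\Big(\chi^2_{n-2}<\frac n2\Big)\le Ce^{-cn}\le C\eta .$$

Thus $\omega(t)\le C\eta+8\int_0^t\omega(s)\,ds$ for $t\le1/2$. Grönwall's inequality gives $\omega(1/2)\le C\eta$.

Next, $\partial_jf_s(y)=s^{-1/2}\mathbb E[f(y+\sqrt sZ)Z_j]$. Bessel's inequality therefore gives $\mathbb E\|\nabla f_{1/2}(Y_{1/2})\|^2\le2\omega(1/2)$. Since $Y_{1/2}\in\mathrm{SLC}(\kappa+1/2)$,

$$\operatorname{Var}f(Y)=\omega(1/2)+\operatorname{Var}f_{1/2}(Y_{1/2})\le(2\kappa+2)\,\omega(1/2).$$

This proves (6).

**Step 2: The conditional density of the radius.** Let $\Theta=Y/\|Y\|$, and let $p(\rho)$ be the density of $\|Y\|$ given $\Theta=\theta$. It is proportional to

$$\rho^{n-1}e^{-\rho^2/2}\;\mathbb Ee^{\rho\langle\theta,Y_0\rangle-\|Y_0\|^2/2}.$$

The last factor is log-convex in $\rho$, so $(\log p)''\ge-17$ for $\rho\ge\sqrt n/4$. For $\rho\ge\sqrt n/2$ and $0\le t\le1$, it follows that

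$$p(\rho+t)+p(\rho-t)\ge2\sqrt{p(\rho+t)p(\rho-t)}\ge2e^{-17/2}p(\rho).$$

Integrating over $t$ gives $p(\rho)\le C$ for all $\rho\ge\sqrt n/2$, uniformly in $\theta$.

**Step 3: General routers.** Put $a(\rho)=\mathbb Ef(\rho\Theta)$. Step 1, applied to $y\mapsto h(\rho y/\|y\|)$, gives $\mathbb E\|f(\rho\Theta)-a(\rho)\|^2\le C\kappa\eta$ for every $\rho>0$.

By concentration, $\|Y\|$ lies in an interval of length $C\sqrt{\kappa\log(2/\varepsilon)}$ except with probability $\varepsilon^2/8$. Let $I$ be the part of this interval above $\sqrt n/2$. Since $\mathbb P(\chi_n^2<n/4)\le C\eta$, we have $\mathbb P(\|Y\|\notin I)\le\varepsilon^2/8+C\eta$. Step 2 now yields

$$\mathbb E\|f(Y)-a(\|Y\|)\|^2\le4\,\mathbb P(\|Y\|\notin I)+C\int_I\mathbb E\|f(\rho\Theta)-a(\rho)\|^2\,d\rho .$$

The right side is at most the bound in the lemma. The left side is at least $\mathbb E\operatorname{Var}(f(Y)\mid\|Y\|)$. ∎

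### B.3 Proof of Theorem 4.3

**Lower bound.** We may assume $D(2\varepsilon)\ge1$. Put $k=\min\{D(2\varepsilon),d-1\}-1$. Then $\mathrm{OPT}_k+\varepsilon<1-\varepsilon$, so Theorem 4.1 gives

$$\tfrac12\le2^{B(\varepsilon)}e^{-\varepsilon^2(k+1)d/8}.$$

Since $D(2\varepsilon)\le d$ and $d\ge8$, we have $k+1\ge D(2\varepsilon)\log2$. The bound follows by taking logarithms.

**Upper bound.** Put $\varepsilon'=\varepsilon/3$, $k=D(\varepsilon')$ and $\delta=\varepsilon'^{3/2}/(16ML)$. The case $k=0$ is immediate. Otherwise choose an orthonormal frame $F\in\mathbb R^{d\times k}$ and a head $\phi$ such that $\phi(F^\top X)$ has recall at least $1-2\varepsilon'$.

By a volume argument, the orthonormal $k$-frames have a $(\delta/\sqrt2)$-net in Frobenius norm of size at most $(1+3\sqrt k/\delta)^{dk}$. Let $\mathcal H$ consist of the routers $y\mapsto\phi(G^\top y)$, with $G$ in this net.

Given $O$, choose $G$ such that $F'=O^\top G$ satisfies $\|F'-F\|_F\le\delta/\sqrt2$. Let $\theta_j$ be the principal angles between the ranges of $F$ and $F'$. The complements of these ranges have orthonormal bases at squared Frobenius distance $2\sum_j(1-\cos\theta_j)\le\|F'-F\|_F^2$. Hence some $R\in\mathrm O(d)$ has $RF=F'$ and $\|R-I\|_F\le\delta$.

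Substituting $RX$ for $X$ shows that the chosen router has value $\mathbb E\langle u(RX),\phi(F^\top X)\rangle$. The event $S(RX)\ne S(X)$ forces $\operatorname{gap}(X)\le2L\|RX-X\|$, and $\mathbb E\|RX-X\|^2\le\delta^2$. With $t=\varepsilon'/(4M)$, this event has probability at most

$$Mt+4L^2\delta^2/t^2=\varepsilon'/2.$$

The recall is therefore at least $1-\varepsilon$ in every basis. ∎

### B.4 Proofs of Theorem 4.4 and Proposition 4.5

For a subspace $V$, write $X=Y+\sqrt{d-\|Y\|^2}\,\Theta$. Here $Y=P_VX$, and $\Theta$ is uniform on the unit sphere of $V^\perp$ and independent of $Y$.

**Lemma B.4.** *If $q_i$ is $\Lambda$-flat and $\dim V=k\le d/4$, then*

$$\mathbb E\operatorname{Var}(\xi_i(X)\mid\Theta)\le36\Lambda^2k/d.$$

*Consequently, $J_k(\xi_i)\le6\Lambda\sqrt{k/d}$.*

*Proof.* The density of $Y$ is proportional to $(d-\|y\|^2)^{(d-k-2)/2}$, so $Y\in\mathrm{SLC}(2)$. At fixed $\Theta$, the gradient of $\xi_i(X)$ with respect to $Y$ is

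$$P_V\nabla\xi_i-\frac{\langle\Theta,\nabla\xi_i\rangle}{\sqrt{d-\|Y\|^2}}\,Y .$$

Flatness gives $\mathbb E\|P_V\nabla\xi_i\|^2\le\Lambda^2k/d$ and $\|\nabla\xi_i\|\le2\Lambda$. Moreover,

$$\mathbb E\frac{\|Y\|^2}{d-\|Y\|^2}=\frac{k}{d-k-2}\le\frac{2k}d.$$

The Poincaré inequality now gives the bound $2\cdot2\,(1+8)\Lambda^2k/d$.

For the second claim, independence and $\mathbb E\xi_i=0$ give $\mathbb E[\xi_i\mid Y]=\mathbb E\big[\xi_i-\mathbb E[\xi_i\mid\Theta]\,\big|\,Y\big]$. Apply Jensen's inequality. ∎

#### B.4.1 Proof of Theorem 4.4

**Part (a).** Since $\operatorname{Var}q_i\le2\Lambda^2$, the map $u=q/(\Lambda\sqrt{2N})$ is a payoff. With $\mathcal C$ as for recall, the mean selected score is $\Lambda\sqrt{2N/K}$ times the value.

Consider any router that depends on $j\le d/4$ projections. By Lemma B.4, replacing $q$ by $\ell$ in the payoff changes its value by at most $6\sqrt{j/(2d)}$. After this replacement, the linear router is optimal among all routers. It depends on at most $N\le\beta d$ projections. So for $k\le d/4$, the benchmark $\mathrm{OPT}_k$ exceeds the value of the linear router by at most $C(\sqrt{k/d}+\sqrt\beta)$. Now apply (3) with $k=\lfloor d\sqrt\beta\rfloor$.

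**Part (b).** Put $k=\lfloor d\beta^{3/5}\rfloor$. Take any subspace of dimension at most $k$, and enlarge it to a subspace $V$ containing all the vectors $\mathbb E\nabla q_i$. Then $\dim V\le2d\beta^{3/5}\le d/4$, and $\ell(X)$ is a function of $Y$.

Let $Y'$ be an independent copy of $Y$, and put $X'=Y'+\sqrt{d-\|Y'\|^2}\,\Theta$. This token is isotropic and independent of $Y$. By Lemma B.4,

$$\mathbb E\|\xi(X)-\xi(X')\|^2\le CN\Lambda^2\beta^{3/5}.$$

Let $S'$ be the set of the top $K$ coordinates of $\ell(X)+\xi(X')$. If $S'\ne S(X)$, then $\operatorname{gap}(X)\le2\|\xi(X)-\xi(X')\|$. Hence

$$\gamma:=\mathbb P(S'\ne S(X))\le\inf_{t>0}\Big(Mt+\frac{CN\Lambda^2\beta^{3/5}}{t^2}\Big)\le C(NM^2\Lambda^2)^{1/3}\beta^{1/5}.$$

We have $\mathbb P(i\in S'\mid Y)=p_i(\ell(X))$. So among functions of $Y$, the calibrated linear router maximizes recall against $S'$. For any router, the recalls against $S'$ and $S(X)$ differ by at most $\gamma$. Thus no function of $Y$ exceeds the recall of the calibrated linear router by more than $2\gamma$. The bound on $\gamma$ is uniform in the subspace, and (3) completes the proof. ∎

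#### B.4.2 Proof of Proposition 4.5

Let $\Delta=\operatorname{diag}\sigma'(W_1x+b)$ and $z=W_2^\top g(x)$. Then

$$\sqrt d\,\nabla q=W_1^\top\Delta z,\qquad\sqrt d\,\nabla^2q=W_1^\top\Delta W_2^\top W_2\Delta W_1+W_1^\top\operatorname{diag}(\sigma''\odot z)W_1 .$$

The expert is $\Gamma^3$-Lipschitz. On the sphere this gives $\|g\|\le3\Gamma^3\sqrt d$, and hence $\|\nabla q\|\le3\Gamma^6$.

Each $z_j$ is $\Gamma^4$-Lipschitz and has $|\mathbb Ez_j|\le\Gamma$, so $\mathbb Ez_j^2\le3\Gamma^8$. For a unit vector $v$,

$$d\,\mathbb E\|\nabla^2q\,v\|^2\le2\Gamma^{12}+2\Gamma^4\sum_j(W_1v)_j^2\,\mathbb Ez_j^2\le8\Gamma^{14}.$$

The Poincaré inequality gives $\operatorname{Var}\langle v,\nabla q\rangle\le16\Gamma^{14}/d$. ∎

### B.5 Proof of Theorem 4.6

**A common estimate.** Fix $f_1,\dots,f_N\in L^2$, an integer $0\le k\le d-2$, and at most $2^B$ tuples $h=(h_1,\dots,h_N)$ of $L^2$ functions. Let $\varepsilon_i(h)\ge0$ be the least number such that

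$$\langle h_i,f_i\circ O_i^\top\rangle_2\le\|h_i\|_2\big(J_k(f_i)+\varepsilon_i(h)\|f_i\|_2\big).\tag{7}$$

For fixed $h$, the variables $E_i=\varepsilon_i(h)^2(k+1)d/8$ are independent. By (5) they satisfy $\mathbb P(E_i>t)\le e^{-t}$, so $\mathbb E\exp(\frac12\sum_iE_i)\le2^N$. Summing over $h$ and applying Jensen's inequality gives

$$\mathbb E\max_h\sum_{i=1}^N\varepsilon_i(h)^2\le\frac{12(B+N)}{(k+1)d}.\tag{8}$$

**Part (a).** Put $\beta=(B+N)/(Nd^2)$. Since $e_i\le\|\xi_i\|_2^2\le2\Lambda^2$, we may assume $\beta\le1/16$.

Let $\Pi$ be the projection of $L^2$ onto the orthogonal complement of the affine functions. It commutes with rotations, and $\|\Pi q_i\|_2^2=e_i$. Put $h_i=\Pi\hat q_i/\|\Pi\hat q_i\|_2$, or $h_i=0$ if $\Pi\hat q_i=0$. Then

$$\|\hat q_i-q_i\circ O_i^\top\|_2^2\ge\|\Pi\hat q_i-(\Pi q_i)\circ O_i^\top\|_2^2\ge e_i-\big(\langle h_i,\xi_i\circ O_i^\top\rangle_2\big)_+^2 .$$

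For $k\le d/4$, inequality (7) and Lemma B.4 bound the subtracted term by $72\Lambda^2k/d+4\Lambda^2\varepsilon_i(h)^2$. Average over $i$ and apply (8) with $k=\lfloor d\sqrt\beta\rfloor$. The total is at most $(72+48)\Lambda^2\sqrt\beta$.

**Part (b).** Put $\beta=(B+N)/(Nmd)$. We may assume $\beta\le1$. Let $k=\lfloor m\sqrt\beta\rfloor$.

**Step 1: Few projections say little about one response.** Let $f\in L^2$ have mean zero. Let $V_1,\dots,V_n$ be mutually orthogonal subspaces, and put $f^{(j)}=\mathbb E[f\mid P_{V_j}X]$. We first show that

$$\sum_j\|f^{(j)}\|_2^2\le2\|f\|_2^2.\tag{9}$$

Each $f^{(j)}$ is the average of $f$ over $\mathrm O(V_j^\perp)$. It therefore suffices to treat a spherical harmonic of degree $l\ge1$.

Choose coordinates adapted to the subspaces, and let $\mathcal L_{st}=x_s\partial_t-x_t\partial_s$. Harmonics of degree $l$ satisfy $\sum_{s<t}\|\mathcal L_{st}f\|_2^2=l(l+d-2)\|f\|_2^2$. Also, $\mathcal L_{st}f^{(j)}=0$ unless $s$ or $t$ is a coordinate of $V_j$, which happens for at most two indices $j$. It follows that

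$$\Big\|\sum_jf^{(j)}\Big\|_2^2\le2\sum_j\|f^{(j)}\|_2^2.$$

Since $\sum_j\|f^{(j)}\|_2^2=\langle f,\sum_jf^{(j)}\rangle_2$, Cauchy–Schwarz gives (9).

Now let $f$ depend only on $\|(x_1,\dots,x_m)\|$, and let $\dim V\le k$ with $k\ge1$. The subspace $V$ lies in the sum of its projections onto $\mathbb R^m$ and $\mathbb R^{d-m}$, each of dimension at most $k$. It therefore has $\lfloor m/k\rfloor\ge m/(2k)$ mutually orthogonal images under $\mathrm O(m)\times\mathrm O(d-m)$. This group preserves $f$, so (9) gives

$$J_k(f)\le2\sqrt{k/m}\,\|f\|_2\le2\beta^{1/4}\|f\|_2 .$$

The same bound is trivial for $k=0$.

**Step 2: Winners exceed a threshold.** Put $p=aK/N$, and choose $t$ with $\mathbb P(\|(X_1,\dots,X_m)\|>t)=p$. Let $f$ be the indicator of this event minus $p$, so that $\|f\|_2^2\le p$.

Let $h_i(x)\in[0,1]$ be the probability that the router selects expert $i$. Then $\sum_ih_i=K$ and $\sum_i\|h_i\|_2^2\le K$. If at least $K$ responses exceed $t$, then the response of every winner does. Hence

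$$\operatorname{recall}(h)\le\mathbb P_X(\text{fewer than }K\text{ responses exceed }t)+p+\frac1K\sum_i\langle h_i,f\circ O_i^\top\rangle_2 .$$

For each fixed token, the number of responses above $t$ is binomial with mean $aK\ge2K$. By the Chernoff bound, the first term has expectation at most $e^{-aK/8}$.

By (7), Step 1 and Cauchy–Schwarz, the last term is at most

$$\sqrt{p/K}\,\Big(2\beta^{1/4}\sqrt N+\big(\textstyle\sum_i\varepsilon_i(h)^2\big)^{1/2}\Big).$$

By (8), its expected maximum over $\mathcal H$ is at most $(2+\sqrt{12})\sqrt a\,\beta^{1/4}\le6\sqrt a\,\beta^{1/4}$. ∎
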